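# Robust risk minimization by local search: two directions suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for robust empirical risk minimization concern global optima of non-convex problems. The algorithms in use find local optima, and a single outlier can create one anywhere. We close this gap by computing the weight of each block of data from the slopes of its empirical risk along two directions. The directions maximize a smooth sample average, and every local maximum works: it controls the outliers in all $d$ directions at once. With one direction this is impossible.

For convex losses satisfying Bernstein's condition, the output of the resulting gradient descent has excess risk of order $\bar\delta+\kappa(s+\mathcal O)/N$ with probability $1-e^{-s}$. Here $\bar\delta$ is the usual local complexity term, $\kappa$ is the condition number of the risk, and $\mathcal O$ is the number of adversarial outliers. For least squares with a heavy-tailed design of unknown covariance, the bound is $\sigma^2(d+\kappa(s+\mathcal O))/N$, without logarithmic factors.

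## 1. Introduction

This paper asks what can be proved about the output of a robust learning algorithm, as opposed to the estimator that the algorithm is meant to approximate. We consider robustness both to heavy tails and to outliers planted by an adversary.

Let $X$ have distribution $P$, and let $\ell(\theta,x)$ be a real-valued loss that is convex in $\theta\in\mathbb R^d$. The risk $\mathcal L(\theta)=\mathbb E\,\ell(\theta,X)$ is finite and minimized at $\theta_*$. The excess risk is $\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta_*)$. An adversary inspects an i.i.d. sample $X_1,\dots,X_N$ and replaces at most $\mathcal O$ of its points. Insertion of outliers reduces to this model after a random permutation.

Mathieu and Minsker [21] split the sample into $k$ blocks of size $n=\lfloor N/k\rfloor$ and form the average loss $\bar{\mathcal L}_j(\theta)$ of each block. They estimate the risk by the root $\widehat{\mathcal L}(\theta)$ of

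$$\sum_{j=1}^k\rho'\Big(\sqrt n\,\frac{\bar{\mathcal L}_j(\theta)-z}{\Delta}\Big)=0,\tag{1.1}$$

where $\rho$ is a smoothed Huber function. They obtain fast rates for the global minimizer of $\widehat{\mathcal L}$, and the rate $\bar\delta+C(s+\mathcal O)/N$ for a two-step refinement.

The gradient of $\widehat{\mathcal L}$ is an average of the block gradients with weights proportional to $\rho''\big(\sqrt n(\bar{\mathcal L}_j-\widehat{\mathcal L})/\Delta\big)$. This is the appeal of the method: a block is judged by one number, and no robust estimator of a vector is needed. However, gradient descent finds local minima, and one outlier can place a local minimum of $\widehat{\mathcal L}$ anywhere (Proposition 3.1).

We keep the blocks, the function $\rho$ and the form of the update, and change the argument of $\rho''$. A block is now judged by two numbers, and local optimization becomes sufficient.

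### 1.1. Organization of the paper.

Section 1.3 defines the weights, and Section 1.4 summarizes the results and earlier work. Section 2 describes the algorithms. Section 3 contains the precise statements, and Section 4 applies them to three problems. The main proofs are in Section 5 and the others in the appendix.

### 1.2. Notation.

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. We write $\|u\|_\Sigma^2=u^T\Sigma u$, $a\vee b=\max(a,b)$ and $\log_+x=\log(x\vee1)$. The letter $C$ denotes absolute constants that may change between lines. Numerical constants are not optimized.

### 1.3. Weights from two directions.

**Assumption 1.** The function $\rho$ is even and four times continuously differentiable. Its second derivative is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

The smoothed Huber function of [21] is an example. Put

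$$\varphi(x)=\int_0^x\frac{\rho'(t)}{t}\,dt .$$

Thus $\varphi(x)=x$ for $x\le1$, and $\varphi$ grows logarithmically. Given $a_1,\dots,a_k\in\mathbb R^d$, define

$$\Psi(U)=\frac1k\sum_{j=1}^k\varphi\big(\|U^Ta_j\|^2\big)-\|U\|_F^2,\qquad U\in\mathbb R^{d\times2}.\tag{1.2}$$

With $x_j=\|U^Ta_j\|^2$, set

$$w_j=\rho''(x_j),\qquad m(U)=\frac1k\sum_j\rho'(x_j),\qquad\Gamma(U)=\frac1k\sum_jw_ja_ja_j^T .$$

Assumption 1 gives

$$1-w_j\le I\{x_j>1\}\le\rho'(x_j)\le\min(x_j,2).\tag{1.3}$$

In particular, $m(U)$ bounds the fraction of weights that differ from $1$.

In our application, $a_j$ is the rescaled gradient of $\bar{\mathcal L}_j$ at the current iterate. The vector $U^Ta_j$ then consists of the slopes of $\bar{\mathcal L}_j$ along the two columns of $U$. For the quadratic loss, the slope along $u$ is exactly the loss difference $\frac12(\bar{\mathcal L}_j(\theta+u)-\bar{\mathcal L}_j(\theta-u))$.

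### 1.4. Overview of the main results and comparison to existing bounds.

The first result is deterministic.

**Theorem 1.1 (Informal).** At every local maximum of $\Psi$ we have $\Gamma(U)\preceq I$. If some $(1-\varepsilon)k$ of the vectors have second moment at most $I/2$, then at most $4\varepsilon k$ weights differ from $1$. No criterion of this form based on a single direction has both properties.

The outliers may lie in any number of directions and at any number of scales. Nevertheless, all the harmful ones stand out in a single planar projection, and local ascent finds such a projection.

The reason comes from potential theory. The function $z\mapsto\varphi(\|z\|^2)$ on $\mathbb R^2$ has Laplacian $4\rho''(\|z\|^2)\ge0$. Because this is nonnegative, one outlier cannot cancel the instability caused by another. Because the function grows logarithmically, each outlier has bounded influence on the size of $U$. On the line these requirements conflict, since a nonconstant convex function grows at least linearly.

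**Theorem 1.2 (Informal).** Suppose that the risk is smooth with condition number $\kappa$, and that Bernstein's condition holds with constant $D$. Run gradient descent with these weights, using any local maximum of $\Psi$ at each step. After a number of steps proportional to $\kappa$ times a logarithm, the output satisfies

$$\mathcal E(\hat\theta)\le C\Big(\bar\delta+D^2\kappa\,\frac{s+\mathcal O}{N}\Big)$$

with probability at least $1-e^{-s}$.

These results relate to earlier work as follows.

1. **Robust risk minimizers.** The estimators in [2, 3, 7, 17, 19, 21, 24] are defined by global conditions. The descent methods proposed for them have no guarantee of the same order. Trimming by loss values is analyzed in [14, 27] under additional conditions on the corrupted data. Theorem 1.2 gives the two-step rate of [21], up to the factor $\kappa$, for the actual output. It needs neither sample splitting nor a known bound on the excess risk.

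2. **Robust gradient descent.** Another approach estimates the gradient vector by semidefinite programming or repeated spectral filtering [10, 11, 13, 16, 26]. We borrow this template, and the idea of filtering block means [9, 12, 15]. In our method, one local maximum of a sample average replaces the filter. We also do not compare the update with $\nabla\mathcal L$ in norm, which is why $\kappa$ does not multiply $\bar\delta$. That part of the argument applies to other filters too.

3. **Benign landscapes.** The closest results are those of Cheng, Diakonikolas, Ge and Soltanolkotabi [5] and of Zhu, Jiao and Steinhardt [29]. Their objectives have one variable per observation and contain a spectral norm. Criterion (1.2) is a smooth average in $2d$ variables. It is a rank-two factorization, in the sense of Burer and Monteiro [4], of a concave program similar to that of [9]. Mei et al. [23] showed that local maxima of bounded rank approximate the MaxCut relaxation. We know of no earlier result of this kind for outlier removal.

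4. **Least squares.** Efficient estimators with nearly optimal deviations are known when the design covariance is known [8, 25]. For unknown covariance and $\varepsilon=\mathcal O/N$, the contamination term $\sigma^2\kappa\varepsilon$ is obtained in [1, 6, 16], with additional logarithms or powers of $1/\varepsilon$ in the sample size. To our knowledge, the bound $\sigma^2(d+\kappa(s+\mathcal O))/N$ of Section 4.2 is new for polynomial-time algorithms.

Two limitations remain. Estimators that ignore computation do not pay the factor $\kappa$. Also, our worst-case running time is polynomial, whereas several of the filters above run in nearly linear time.

## 2. Numerical algorithms.

### 2.1. Finding the two directions.

Exact local maxima are not needed. Call $U$ *admissible* if

$$\|U\|_F^2\le2m(U)+\frac1k\qquad\text{and}\qquad\Gamma(U)\preceq200\,I.\tag{2.1}$$

Theorem 3.1 shows that approximate second-order stationary points are admissible. Since $\Psi$ is bounded above and has bounded second and third derivatives, any method that escapes strict saddles will find such a point. Perturbed gradient ascent [30] is one example.

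The following ascent has a running time that depends only logarithmically on the size of the outliers.

**Algorithm 1.** Start from $U=0$, and make either of these moves until $U$ is admissible.

- *Shrink.* If $\|U\|_F^2>2m(U)+1/k$, replace $U$ by $U/\sqrt2$.
- *Perturb.* If a unit vector $v$ satisfies $v^T\Gamma(U)v\ge100$, replace $U$ by $U+v\zeta^T/\sqrt{2k}$, where $\zeta$ is uniform on the unit circle.

A move is available whenever $U$ is not admissible. The gap between $100$ and $200$ allows $v$ to be sought by the power method.

### 2.2. Gradient descent.

The inputs are a closed convex set $\Theta\ni\theta_*$, a point $\theta_0\in\Theta$, a step size $\eta$, an integer $T$, and a precision parameter $\Delta_0>0$.

**Algorithm 2.** For $t=0,\dots,2T-1$:

1. Compute subgradients $g_j$ of $\bar{\mathcal L}_j$ at $\theta_t$.
2. For $\Delta=\Delta_0,2\Delta_0,4\Delta_0,\dots$, find an admissible $U$ for the vectors $a_j=g_j/\Delta$. Stop as soon as $m(U)\le1/8$.
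3. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta\hat g$ onto $\Theta$, where
$$\hat g=\frac1k\sum_{j=1}^k\rho''\Big(\frac{\|U^Tg_j\|^2}{\Delta^2}\Big)g_j .$$

Output $\hat\theta=\frac1T\sum_{t=T}^{2T-1}\theta_t$.

The algorithm needs no estimate of the noise level. The weights are functions of $(\theta_t,U,\Delta)$, so it can be run with working memory of $O(d)$ numbers beyond the data.

## 3. Theoretical guarantees.

### 3.1. Preliminaries.

**Assumption 2.** The gradient of $\mathcal L$ is $L$-Lipschitz on $\mathbb R^d$. For some $0<\mu\le L$, we have $\mathcal E(\theta)\ge\frac\mu2\|\theta-\theta_*\|^2$ on $\Theta$. We write $\kappa=L/\mu$.

This assumption concerns the risk only. Individual losses need not be differentiable or Lipschitz.

Let $h_\theta=\ell(\theta,\cdot)-\ell(\theta_*,\cdot)$, and let $\bar h_j(\theta)$ be its average over the $j$th block of the uncontaminated sample. Put

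$$\Theta^+=\Big\{\theta:\mathcal E(\theta)\le3\sup_\Theta\mathcal E\Big\},\qquad\xi_j(\theta)=\frac{\bar h_j(\theta)-\mathcal E(\theta)}{\mathcal E(\theta)\vee\delta},\qquad\chi(t)=|\min(t,1)|.$$

With $c_0=10^{-7}$, define $\delta_k$ as the infimum of all $\delta>0$ such that

$$\mathbb E\sup_{\theta\in\Theta^+}\frac1k\sum_{j=1}^k\chi(\xi_j(\theta))\le c_0.\tag{3.1}$$

Since $\chi(at)\le\chi(t)$ for $a\in[0,1]$, inequality (3.1) holds for every $\delta>\delta_k$.

To relate $\delta_k$ to the quantities used in [21], let

$$\omega(\delta)=\mathbb E\sup_{\theta\in\Theta^+,\ \mathcal E(\theta)\le\delta}\Big|\frac1{\sqrt N}\sum_{i=1}^N\big(h_\theta(X_i)-\mathcal E(\theta)\big)\Big|.$$

**Lemma 3.1.** Assume Bernstein's condition $\operatorname{Var}h_\theta(X)\le D^2\mathcal E(\theta)$ on $\Theta^+$. Let $\omega\le\tilde\omega$, where $\tilde\omega(\delta)/\delta^\alpha$ is nonincreasing for some $\alpha\in(0,1)$. If $\bar\delta>0$ satisfies $\tilde\omega(\bar\delta)\le\bar\delta\sqrt N$, then

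$$\delta_k\le C(\alpha)\Big(\bar\delta+\frac{D^2k}N\Big).$$

### 3.2. Local maxima.

**Theorem 3.1.** Let Assumption 1 hold, and let $a_1,\dots,a_k\in\mathbb R^d$ be arbitrary.

(a) If $\nabla\Psi(U)=0$ and $\nabla^2\Psi(U)\preceq0$, then
$$\Gamma(U)\preceq I\qquad\text{and}\qquad m(U)=\|U\|_F^2 .$$
If only $\|\nabla\Psi(U)\|_F\le2/\sqrt k$ and $\nabla^2\Psi(U)\preceq I$, then $U$ is admissible.

(b) Let $\nabla\Psi(U)=0$ and $\varepsilon,\gamma\in(0,1)$. Suppose that a set $J$ of at least $(1-\varepsilon)k$ indices satisfies $\frac1k\sum_{j\in J}a_ja_j^T\preceq(1-\gamma)I$. Then at most $2\varepsilon k/\gamma$ weights differ from $1$.

Suppose also that $\frac1k\sum_{j\in W}a_ja_j^T\preceq\frac\gamma3I$ for all $W\subseteq J$ of size $\lceil\varepsilon k\rceil$. Then fewer than $\varepsilon k$ weights in $J$ differ from $1$.

(c) The expected number of moves in Algorithm 1 is at most $2k(1+4\log_+R)$, where $R=\max_j\|a_j\|$.

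For centered data, (a) and (b) are the conclusions usually obtained from the spectral filter under a stability condition [11].

### 3.3. Fewer directions do not suffice.

The permutation-invariant risk of [21] is defined by summing (1.1) over all subsets of size $n$. In both versions we take the smallest root.

**Proposition 3.1.** Consider least squares with $d=1$. Fix any sample, any $\theta_0\in\mathbb R$ and any $r>0$. One observation can be replaced so that $\widehat{\mathcal L}$ has a local minimum within distance $r$ of $\theta_0$. The same holds for the permutation-invariant risk.

One direction also fails, whatever criterion and weights are chosen.

**Proposition 3.2.** Let $f$ be even, nonconstant, twice continuously differentiable and nondecreasing on $[0,\infty)$, with $f(t)=o(t^2)$ at infinity. Let $w\ge0$ be even and nonincreasing on $[0,\infty)$, with $w(0)=1$.

For every $k\ge4$ and $M>1$ there are vectors $a_1,\dots,a_k\in\mathbb R^2$, all but three of norm at most $1/M$, and a local maximum $u$ of $\frac1k\sum_jf(\langle a_j,u\rangle)-\|u\|^2$ such that

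$$\Big\|\frac1k\sum_jw(\langle a_j,u\rangle)a_j\Big\|\ge M\qquad\text{or}\qquad\frac1k\sum_jw(\langle a_j,u\rangle)\le\frac1M .$$

### 3.4. Fast rates for the output of gradient descent.

**Theorem 3.2.** Let Assumptions 1 and 2 hold. Let $s\ge1$, $4\kappa(s+\mathcal O)/c_0\le k\le N$ and $0<\eta\le10^{-6}/L$. Fix $\delta>\delta_k$ with $\Delta_0^2/L\le\delta\le\sup_\Theta\mathcal E$.

With probability at least $1-e^{-s}$, the following hold for every contamination and every choice of subgradients and admissible matrices.

(a) At every $\theta\in\Theta$, step 2 of Algorithm 2 stops with $\Delta\le28\sqrt{L(\mathcal E(\theta)\vee\delta)}$, and
$$\langle\hat g,\theta-\theta_*\rangle\ge\frac58\mathcal E(\theta)-\frac\delta4,\qquad\|\hat g\|^2\le400^2L\big(\mathcal E(\theta)+\delta\big).\tag{3.2}$$

(b) Every fixed point of the update has excess risk at most $\delta$.

(c) For every $\theta_0\in\Theta$ and $T\ge2/(\eta\mu)$,
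$$\mathcal E(\hat\theta)\le2\delta+\mathcal E(\theta_0)e^{-\eta\mu T/2}.$$

Parts (b) and (c) hold trivially when $\delta>\sup_\Theta\mathcal E$. The proof uses nothing about the vectors $g_j$ of contaminated blocks, which may even change arbitrarily between steps.

From now on, take $\eta=10^{-6}/L$ and $T\ge2/(\eta\mu)$, and write

$$\mathrm{opt}=2\Delta_0^2/L+\mathcal E(\theta_0)e^{-\eta\mu T/2}.$$

Making this optimization error small costs only logarithmically many extra steps and doublings.

**Corollary 3.1.** Under Assumptions 1 and 2 and the conditions of Lemma 3.1, let $s\ge1$ and $k=\lceil4\kappa(s+\mathcal O)/c_0\rceil\le N$. Then, with probability at least $1-e^{-s}$,

$$\mathcal E(\hat\theta)\le C(\alpha)\Big(\bar\delta+D^2\kappa\,\frac{s+\mathcal O}N\Big)+\mathrm{opt}.$$

This choice of $k$ depends on neither $\bar\delta$ nor $D$.

## 4. Examples.

### 4.1. Binary classification with convex surrogate loss.

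Let $X=(Z,Y)\in\mathbb R^d\times\{\pm1\}$, with $\Sigma=\mathbb EZZ^T$ invertible. Let the loss be a convex $1$-Lipschitz function of $Y\langle\theta,Z\rangle$. Assume that $\|\theta-\theta_*\|_\Sigma^2\le D^2\mathcal E(\theta)$ on $\Theta^+$. Conditions of this type are verified in [7].

Then Bernstein's condition holds, and one can take $\mu=2\lambda_{\min}(\Sigma)/D^2$. Symmetrization and contraction give $\omega(\delta)\le4D\sqrt{d\delta}$. If $\nabla\mathcal L$ is $L$-Lipschitz, Corollary 3.1 yields

$$\mathcal E(\hat\theta)\le CD^2\,\frac{d+\kappa(s+\mathcal O)}N+\mathrm{opt}.$$

For the logistic loss one can take $L=\lambda_{\max}(\Sigma)/4$.

For the hinge loss with standard Gaussian $Z$, one can take $L=1$ for any law of the labels. Indeed, the risk and the risk with flipped labels are both convex, and their sum is $2\mathbb E(1-\langle\theta,Z\rangle)_+$. The Hessian of this sum has eigenvalues $2tp(t)$ and $2t^3p(t)$, where $t=1/\|\theta\|$ and $p$ is the normal density. Both are less than $1$.

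### 4.2. Regression with quadratic loss.

Let $\ell(\theta,X)=(Y-\langle\theta,Z\rangle)^2$ and $\Theta=\mathbb R^d$. Then $\mathcal E(\theta)=\|\theta-\theta_*\|_\Sigma^2$, and $\kappa$ is the condition number of $\Sigma=\mathbb EZZ^T$. Write $\nu=Y-\langle\theta_*,Z\rangle$, and assume that for all $v$,

$$\mathbb E\langle Z,v\rangle^4\le B^2\|v\|_\Sigma^4,\qquad\mathbb E\,\nu^2\langle Z,v\rangle^2\le\sigma^2\|v\|_\Sigma^2 .$$

The residual $\nu$ may depend on $Z$, and the linear model may be misspecified.

**Lemma 4.1.** If $k\ge Cd$ and $N\ge CB^2k$, then $\delta_k\le C\sigma^2k/N$.

Take $k$ to be a large constant multiple of $d+\kappa(s+\mathcal O)$. Whenever $N\ge CB^2(d+\kappa(s+\mathcal O))$, Theorem 3.2 gives

$$\|\hat\theta-\theta_*\|_\Sigma^2\le C\sigma^2\,\frac{d+\kappa(s+\mathcal O)}N+\mathrm{opt}$$

with probability at least $1-e^{-s}$. The starting point is arbitrary, and outliers may affect both $Z$ and $Y$.

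### 4.3. The mean of a random vector.

Let $\ell(\theta,x)=\|\theta-x\|^2/2$, and let $\Sigma$ be the covariance of $X$. Then $\kappa=1$, $D^2=2\lambda_{\max}(\Sigma)$ and $\omega(\delta)\le\sqrt{2\delta\operatorname{tr}\Sigma}$. Corollary 3.1 gives

$$\|\hat\theta-\mathbb EX\|^2\le C\,\frac{\operatorname{tr}\Sigma+\lambda_{\max}(\Sigma)(s+\mathcal O)}N+2\,\mathrm{opt}.$$

This is the known optimal rate [9, 20], here attained through arbitrary local maxima of (1.2).

## 5. Proofs of the main results.

### 5.1. Technical tools.

The first tool is Talagrand's inequality for control by two points [28, Theorem 3.1.1].

**Lemma 5.1.** Let $A$ be a measurable subset of a product probability space. Let $q(x)$ be the minimum, over $y,y'\in A$, of the number of coordinates $j$ with $x_j\notin\{y_j,y'_j\}$. Then the outer probability of $\{q\ge t\}$ is at most $2^{-t}\Pr(A)^{-2}$.

Next, let $\xi_1,\dots,\xi_k$ be i.i.d. centered separable processes. Symmetrization, contraction and desymmetrization [18] give

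$$\mathbb E\sup\frac1k\sum_j|\xi_j|\le\sup\mathbb E|\xi_1|+4\,\mathbb E\sup\Big|\frac1k\sum_j\xi_j\Big|.\tag{5.1}$$

Finally, we use Maurer's vector contraction inequality [22]. If $\psi:\mathbb R^n\to\mathbb R$ is $K$-Lipschitz and $\epsilon_j,\epsilon_{ji}$ are independent random signs, then

$$\mathbb E\sup_v\sum_j\epsilon_j\psi(y_j(v))\le\sqrt2K\,\mathbb E\sup_v\sum_{j,i}\epsilon_{ji}y_{ji}(v).\tag{5.2}$$

### 5.2. Proof of Theorem 3.1.

Let $F(z)=\varphi(\|z\|^2)$ for $z\in\mathbb R^2$, and write $x=\|z\|^2$. Since $x\varphi'(x)=\rho'(x)$,

$$\langle\nabla F(z),z\rangle=2\rho'(x),\qquad\operatorname{tr}\nabla^2F(z)=4\varphi'(x)+4x\varphi''(x)=4\rho''(x).\tag{5.3}$$

The second identity is where dimension two is used.

**Part (a).** The first identity in (5.3) gives

$$\langle\nabla\Psi(U),U\rangle=2m(U)-2\|U\|_F^2.\tag{5.4}$$

For a unit vector $v\in\mathbb R^d$, let $V_1=(v,0)$ and $V_2=(0,v)$. These $d\times2$ matrices are orthonormal. Moving $U$ along $V_i$ moves $U^Ta_j$ along the $i$th coordinate axis at speed $\langle a_j,v\rangle$. Hence the second identity gives

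$$\nabla^2\Psi(U)[V_1,V_1]+\nabla^2\Psi(U)[V_2,V_2]=4\,v^T\Gamma(U)v-4.\tag{5.5}$$

The exact statement follows from (5.4) and (5.5).

Under the approximate conditions, (5.5) gives $\Gamma(U)\preceq\frac32I$. By (5.4),

$$2\|U\|_F^2-2m(U)\le\frac{2\|U\|_F}{\sqrt k}\le\|U\|_F^2+\frac1k .$$

Thus $U$ is admissible.

**Part (b).** By (5.4) and (1.3),

$$\|U\|_F^2=m(U)\le\frac1k\sum_{j\in J}x_j+2\varepsilon\le(1-\gamma)\|U\|_F^2+2\varepsilon .$$

So $m(U)=\|U\|_F^2\le2\varepsilon/\gamma$, which proves the first claim.

If the second claim failed, some $W\subseteq J$ of size $\lceil\varepsilon k\rceil$ would have $x_j>1$ for all $j\in W$. This would give the contradiction

$$\varepsilon\le\frac1k\sum_{j\in W}x_j\le\frac\gamma3\|U\|_F^2\le\frac{2\varepsilon}3 .$$

**Part (c).** We show that each move increases $\Psi$ by at least $1/(2k)$ in conditional expectation.

Since $\rho'$ is nondecreasing, $\varphi(x)-\varphi(x/2)\le\rho'(x)\log2$. A shrinking move therefore gains at least

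$$\tfrac12\|U\|_F^2-m(U)>\frac1{2k}.$$

For the other move, we claim that for all $z\in\mathbb R^2$ and $b\ge0$, with $w=\rho''(\|z\|^2)$,

$$\mathbb EF(z+b\zeta)-F(z)\ge\min\big(wb^2/48,\,1\big).\tag{5.6}$$

Let $H(b)=\mathbb EF(z+b\zeta)$. The divergence theorem and (5.3) give

$$H'(b)=\frac1{2\pi b}\int_{\|y-z\|\le b}4\rho''(\|y\|^2)\,dy\ge0 .$$

This proves (5.6) when $w=0$.

Now let $b\le1$, and consider the third of the disc in which $y-z$ makes an angle of at most $60^\circ$ with $-z$. If $z=0$, take any third. In this sector, with $t=\|y-z\|$,

$$\|y\|^2\le\|z\|^2-t\|z\|+t^2\le\|z\|^2\vee1 .$$

Hence $\rho''(\|y\|^2)\ge w$ there, and $H'(b)\ge2wb/3$. Since $H$ is nondecreasing, $H(b)-H(0)\ge w\min(b^2,1)/3$ for all $b$. This proves (5.6) for $b\le4$.

If $b>4$ and $w>0$, then $\|z\|^2<2$ and $\|z+b\zeta\|^2>6$. Therefore $F(z+b\zeta)-F(z)\ge\int_2^6dt/t>1$, which completes the proof of (5.6).

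Apply (5.6) with $z=U^Ta_j$ and $b^2=\langle a_j,v\rangle^2/(2k)$. The penalty $\|U\|_F^2$ increases by $1/(2k)$ in expectation. Using $\sum_j\min(y_j,1)\ge\min(\sum_jy_j,1)$ for $y_j\ge0$, the expected gain is at least

$$\min\Big(\frac{v^T\Gamma(U)v}{96k},\frac1k\Big)-\frac1{2k}=\frac1{2k}.$$

Finally, $\varphi(x)\le1+2\log_+x$ and $2\log_+t\le t$. Thus $\Psi\le1+4\log_+R$, while $\Psi(0)=0$. If $\tau$ is the number of moves, it follows that $\mathbb E\min(\tau,t)\le2k(1+4\log_+R)$ for every $t$. Let $t\to\infty$. ∎

### 5.3. Proof of Theorem 3.2.

**Step 1: the good event.** View the $k$ uncontaminated blocks as the coordinates of a product space. By (3.1) and Markov's inequality, the set

$$A=\Big\{\sup_{\Theta^+}\sum_j\chi(\xi_j)\le2c_0k\Big\}$$

has probability at least $1/2$. By Lemma 5.1, with probability at least $1-4\cdot2^{-4s}\ge1-e^{-s}$, all but $4s$ blocks agree with the corresponding block of one of two points of $A$.

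Work on this event. Discard these exceptional blocks and the contaminated ones, and let $J$ index the rest. Since $\chi\ge0$,

$$\beta:=\frac{|J^c|}k\le\frac{4s+\mathcal O}k\le\frac{c_0}\kappa,\qquad\sup_{\theta\in\Theta^+}\frac1k\sum_{j\in J}\chi(\xi_j(\theta))\le4c_0.\tag{5.7}$$

The rest of the proof is deterministic. Fix $\theta\in\Theta$ and write $\Lambda=\mathcal E(\theta)\vee\delta$.

**Step 2: in each direction, most slopes are small.** Let $v$ be a unit vector and $r=\sqrt{\Lambda/L}$. Smoothness gives $\|\nabla\mathcal L(\theta)\|^2\le2L\mathcal E(\theta)$, and so

$$\mathcal E(\theta\pm rv)\le\Lambda+r\sqrt{2L\Lambda}+Lr^2/2\le3\Lambda .$$

In particular, $\theta\pm rv\in\Theta^+$.

Note that $\chi(t)\ge1$ whenever $|t|\ge1$. By (5.7), all but $13c_0k$ indices lie in $J$ and satisfy $|\xi_j|<1$ at the three points $\theta$ and $\theta\pm rv$. For these indices, convexity gives

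$$\pm r\langle g_j,v\rangle\le\bar h_j(\theta\pm rv)-\bar h_j(\theta)\le6\Lambda+\Lambda .$$

Therefore, for every unit vector $v$,

$$\#\big\{j:|\langle g_j,v\rangle|>7\sqrt{L\Lambda}\big\}\le13c_0k.\tag{5.8}$$

**Step 3: the doubling stops.** Let $\Delta\ge14\sqrt{L\Lambda}$, and let $U$ be admissible. Apply (5.8) to the directions of the two columns of $U$. All but $26c_0k$ indices then satisfy $x_j\le\|U\|_F^2/4$. By (1.3) and (2.1),

$$m(U)\le\frac{\|U\|_F^2}4+52c_0\le\frac{m(U)}2+\frac1{4k}+52c_0 .$$

Since $1/k\le c_0$, we get $m(U)\le105c_0<1/8$. As $\Delta_0\le\sqrt{L\Lambda}$, the doubling stops with $\Delta\le28\sqrt{L\Lambda}$.

By (1.3) and (2.1), the accepted weights satisfy

$$\frac1k\sum_jw_j\ge\frac78,\qquad\frac1k\sum_jw_jg_jg_j^T\preceq200\Delta^2I\preceq400^2L\Lambda\,I.\tag{5.9}$$

**Step 4: the update points towards $\theta_*$.** The bound on $\|\hat g\|$ in (3.2) follows from (5.9) and the Cauchy–Schwarz inequality.

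For $j\in J$, convexity gives

$$\langle g_j,\theta-\theta_*\rangle\ge\bar h_j(\theta)\ge\mathcal E(\theta)-\Lambda\,\chi(\xi_j(\theta)).$$

Summing with the weights $w_j\in[0,1]$ and using (5.7) and (5.9),

$$\frac1k\sum_{j\in J}w_j\langle g_j,\theta-\theta_*\rangle\ge\frac78\mathcal E(\theta)-5c_0\Lambda .$$

For the other indices, Cauchy–Schwarz, (5.9) and Assumption 2 give

$$\frac1k\sum_{j\notin J}w_j|\langle g_j,\theta-\theta_*\rangle|\le400\sqrt{\beta L\Lambda}\,\|\theta-\theta_*\|\le400\sqrt{2\beta\kappa}\,\Lambda\le0.18\,\Lambda .$$

Thus $\langle\hat g,\theta-\theta_*\rangle\ge\frac78\mathcal E(\theta)-\Lambda/4$. Since $\Lambda\le\mathcal E(\theta)+\delta$, this proves (a).

At a fixed point of the projected update we have $\langle\hat g,\theta-\theta_*\rangle\le0$, so (b) follows from (3.2).

**Step 5: convergence.** Let $r_t=\|\theta_t-\theta_*\|$. Projection onto $\Theta$ does not increase the distance to $\theta_*$, and $400^2L\eta\le1/4$. Hence (3.2) gives

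$$r_{t+1}^2\le r_t^2-\eta\,\mathcal E(\theta_t)+\eta\delta.\tag{5.10}$$

By Assumption 2, $r_{t+1}^2\le(1-\eta\mu/2)r_t^2+\eta\delta$. Therefore

$$r_T^2\le e^{-\eta\mu T/2}r_0^2+2\delta/\mu .$$

Sum (5.10) over $T\le t<2T$. Convexity of $\mathcal E$ and the bound $\eta T\ge2/\mu$ yield

$$\mathcal E(\hat\theta)\le\delta+\frac{r_T^2}{\eta T}\le\delta+\frac\mu2r_T^2\le2\delta+\mathcal E(\theta_0)e^{-\eta\mu T/2}.$$

This proves (c). ∎

Corollary 3.1 follows by combining (c) with Lemma 3.1.

## Appendix A. Remaining proofs.

### A.1. Proof of Lemma 3.1.

We use $\chi(t)\le|t|$ and (5.1). Bernstein's condition gives $\mathbb E|\xi_1(\theta)|\le D/\sqrt{n\delta}$.

The blocks contain $kn\ge N/2$ observations. By Jensen's inequality, for every $\delta'>0$,

$$\mathbb E\sup_{\theta\in\Theta^+,\ \mathcal E(\theta)\le\delta'}\Big|\frac1k\sum_j\bar h_j(\theta)-\mathcal E(\theta)\Big|\le\frac{2\omega(\delta')}{\sqrt N}.$$

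Split $\Theta^+$ into $\{\mathcal E\le\delta\}$ and the shells $\{2^{l-1}\delta<\mathcal E\le2^l\delta\}$, $l\ge1$. For $\delta\ge\bar\delta$ this gives

$$\mathbb E\sup_{\Theta^+}\Big|\frac1k\sum_j\xi_j\Big|\le\sum_{l\ge0}\frac{4\tilde\omega(2^l\delta)}{2^l\delta\sqrt N}\le\frac4{1-2^{\alpha-1}}\Big(\frac{\bar\delta}\delta\Big)^{1-\alpha}.$$

So (3.1) holds once $\delta\ge C(\alpha)(\bar\delta+D^2/n)$, and $1/n\le2k/N$. ∎

### A.2. Proof of Lemma 4.1.

The quantity $\delta_k$ is invariant under linear changes of coordinates, so assume $\Sigma=I$. Write $\theta-\theta_*=rv$ with $\|v\|=1$. Let $Q_j(v)$ and $S_j(v)$ be the averages of $\langle Z,v\rangle^2$ and $\nu\langle Z,v\rangle$ over the $j$th block. Then

$$\xi_j(\theta)=\frac{r^2(Q_j(v)-1)-2rS_j(v)}{r^2\vee\delta}.$$

The function $\chi$ is $1$-Lipschitz and satisfies $\chi(at)\le\chi(t)$ for $a\in[0,1]$. Hence

$$\chi(\xi_j(\theta))\le\chi(Q_j(v)-1)+\frac2{\sqrt\delta}|S_j(v)|.$$

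The first term has mean at most $B/\sqrt n$. It equals $\psi(y_j(v))$, where $y_j(v)\in\mathbb R^n$ has coordinates $\langle Z_i,v\rangle/\sqrt n$ and $\psi(y)=\chi(\|y\|^2-1)$. The function $\psi$ is constant for $\|y\|^2\ge2$, so it is $2\sqrt2$-Lipschitz. Symmetrization and (5.2) give

$$\mathbb E\sup_v\frac1k\sum_j\chi(Q_j(v)-1)\le\frac B{\sqrt n}+8\sqrt{\frac dk}.$$

The process $S_j$ is centered because $\mathbb E\,\nu Z=0$. By (5.1),

$$\mathbb E\sup_v\frac1k\sum_j|S_j(v)|\le\frac\sigma{\sqrt n}+4\sigma\sqrt{\frac d{kn}}.$$

Thus (3.1) holds when $k\ge Cd$, $n\ge CB^2$ and $\delta\ge C\sigma^2/n$. ∎

### A.3. Proof of Proposition 3.1.

Replace one observation by $(Z,Y)=(R,R\theta_0)$. For a fixed partition, choose it in a block with the smallest average loss at $\theta_0$. The new point has zero loss at $\theta_0$, so $z_0=\widehat{\mathcal L}(\theta_0)$ does not depend on $R$.

In both versions, the smallest block average at $\theta_0$ belongs to a block containing the new point. This average is at most $z_0$, so its term in the estimating equation is nonpositive.

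Now evaluate the equation at $z=z_0$ and $\theta=\theta_0\pm r$. After decreasing $r$ if necessary, the terms without the new point change by less than $1/2$ in total. For large $R$, every term containing the new point equals $\sup\rho'\ge1$. The sum is therefore positive, and $\widehat{\mathcal L}(\theta_0\pm r)>z_0$.

The smallest root is lower semicontinuous in $\theta$. It thus attains its minimum over $[\theta_0-r,\theta_0+r]$ at an interior point. ∎

### A.4. Proof of Proposition 3.2.

First suppose that $f$ is not convex. Then $f''(t_0)<0$ for some $t_0>0$. We must have $f'(t_0)>0$, since otherwise $t_0$ would minimize $f'$ on $(0,\infty)$.

Put $b=\sqrt{t_0f'(t_0)/k}$. Take

$$a_1=(t_0/b,R),\qquad a_2=(t_0/b,-R),\qquad a_3=(0,kM),$$

and let the other vectors be zero. The gradient of the criterion vanishes at $u=(b,0)$. The Hessian there is diagonal, with entries

$$\frac{2t_0^2}{kb^2}f''(t_0)-2\qquad\text{and}\qquad\frac{2R^2}kf''(t_0)+kM^2f''(0)-2 .$$

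Both are negative for large $R$, so $u$ is a strict local maximum. The second coordinate of $\frac1k\sum_jw(\langle a_j,u\rangle)a_j$ equals $M$.

Now suppose that $f$ is convex, so that it grows at least linearly. Take $a_1=(R,0)$ and $a_j=(1/M,0)$ for $j>1$. A global maximum $(u_R,0)$ exists because $f(t)=o(t^2)$.

By linear growth, the maximum value is at least $cR^2$ for large $R$, with $c=c(f,k)>0$. On bounded sets of $u$, the criterion is $o(R^2)$. Hence $|u_R|\to\infty$, and all weights tend to $w_\infty=\lim_{t\to\infty}w(t)$. For large $R$, the first alternative holds if $w_\infty>0$, and the second if $w_\infty=0$. ∎
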